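# Finding Near-Optimal Representatives on a Surface of Answers under the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-DHR problem of Wu, Gao, Agarwal, and Yang asks for $k$ diverse, high-value representatives of $n$ answers. Their greedy algorithm is a $(1-1/e)$-approximation. This paper improves the ratio to $1-\varepsilon$ for their default kernel, the Gaussian-Mahalanobis kernel, in any fixed dimension $d\ge2$. The points, their values, and $k$ are arbitrary. The algorithm is deterministic and takes time
$$n\log n\cdot\exp\!\big(O(\varepsilon^{-2d-1}(\log n)^{(d-1)/2})\big).$$
For fixed $\varepsilon$, this is almost linear when $d=2$, polynomial when $d=3$, and quasi-polynomial when $d\ge4$. If every cell of a grid at the scale of the kernel holds boundedly many answers, the time drops to $O(n\log n)$. Assuming the Exponential Time Hypothesis (ETH), we show that for $d\ge4$ no approximation scheme has a smaller exponent than $(d-1)/2$. Under ETH, Gaussian $k$-DHR therefore has a polynomial-time approximation scheme exactly when $d\le3$.

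## 1 Introduction

A query may have far more answers than a user can inspect. Wu et al. [22] view the answers as a surface whose height is quality, and summarize it by $k$ representatives. The impact of a representative on an answer grows with the representative's value and decays with distance. The $k$-DHR problem is to maximize the total impact, weighted by the values of the answers. In their fact-checking application, an answer is a claim described by a few numerical parameters, and the decay is Gaussian.

Their main theorem says that Greedy, which repeatedly adds the most useful representative, attains a $1-1/e$ fraction of the optimum. Greedy can lose a constant fraction even on a very small surface.

**Example 1 (A Poor First Choice).** *Place answers of values $6,5,6$ at positions $-1,0,1$, and let impact decay as $2^{-(\text{distance})^2}$. The middle answer alone scores $55$, and either end alone scores $53.25$. For $k=2$, Greedy takes the middle and then an end, scoring $76$. The two ends together score $87$.*

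**Existing Methods** The analysis in [22] uses only monotonicity and submodularity [19]. For arbitrary kernels its ratio is optimal unless P = NP, because $0/1$ kernels encode maximum coverage [12]. An improvement must therefore use the kernel. Low dimension alone is not enough for related problems: maximum coverage by unit balls is APX-hard in $\mathbb R^3$ (see [5]). To our knowledge, $1-1/e$ is the best published worst-case ratio for Gaussian $k$-DHR.

A grid decomposition alone does not give a polynomial-time scheme. A valuable answer can usefully represent a crowd of low-value answers at a distance of order $\sqrt{\log n}$ kernel widths. Exhaustive search within such a neighborhood, after rounding its points, takes quasi-polynomial time.

**Our Contributions** All results concern the Gaussian-Mahalanobis kernel in fixed dimension. The main one is Theorem 3, a deterministic $(1-\varepsilon)$-approximation. Its running times for fixed $\varepsilon$ are as follows.

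| Domain | Time |
|---|---|
| $d\le2$ | $n^{1+o(1)}$ |
| $d=3$ | $n^{O(\varepsilon^{-7})}$ |
| $d\ge4$ | $\exp(O((\log n)^{(d-1)/2}))$ |
| any fixed $d$, bounded density (e.g., integer points and a fixed kernel) | $O(n\log n)$ |

The algorithm rests on a separator property. Within a cube of side $B$, we can prune the candidates and confine each survivor to a box, losing only an $O(\varepsilon)$ fraction of the optimum. For fixed $\varepsilon$, some central hyperplane then meets only $O(B^{d-1})$ of these boxes.

Two lower bounds, both under ETH, show that the third row cannot be made polynomial. For every $d\ge4$, the exponent $(d-1)/2$ is optimal among approximation schemes (Theorem 1). For every $\gamma>0$, there is a fixed dimension in which ratio $1-1/e+\gamma$ is unattainable in polynomial time (Theorem 2).

## 2 The $k$-DHR Problem

The input is a set $\mathcal D\subset\mathbb R^d$ of $n\ge2$ points, values $g:\mathcal D\to\mathbb R_{\ge0}$, and an integer $k\le n$. The kernel is
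$$\mathcal K_s(p)=\exp\{-\tfrac C2(p-s)^T\Sigma^{-1}(p-s)\},$$
where $C>0$ and the positive definite matrix $\Sigma$ are part of the input.

**(The $k$-DHR Problem [22])** *Find $S\subseteq\mathcal D$ with $|S|=k$ that maximizes*
$$\mathcal G(S)=\sum_{p\in\mathcal D}g(p)\max_{s\in S}g(s)\mathcal K_s(p).$$

Let $\mathrm{OPT}$ be the maximum. A maximum over the empty set is $0$. Since $\mathcal G$ is monotone, we may allow $|S|\le k$ and pad the solution afterwards.

After a linear change of coordinates, $\mathcal K_s(p)=e^{-\|p-s\|^2/2}$. In these coordinates, the *density* $\nu\le n$ is the largest number of points of $\mathcal D$ in a half-open cell of the unit grid. If $\mathcal D\subset\mathbb Z^d$ originally and $C,\Sigma$ are fixed, then $\nu=O(1)$. We assume $d\ge2$, since a line embeds in the plane. Constants in $O(\cdot)$ may depend on $d$.

Running times count arithmetic operations, including floor, square root, $\exp$, and $\ln$. For rational input, it suffices to compute the normalized coordinates, logarithms, and exponentials to polynomially many bits, which changes each term of the objective by a factor $1\pm\varepsilon$. The remaining geometry is linear programming. The bit model thus costs only a polynomial factor.

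## 3 Algorithms

We first establish what running times are possible (Section 3.1). Sections 3.2–3.5, which can be read independently of it, give the algorithm. They reduce $k$-DHR to local problems, prune each one, solve it by recursive splitting, and distribute the budget $k$.

### 3.1 Hardness of $k$-DHR

ETH implies that no deterministic algorithm decides 3SAT formulas with $z$ variables and clauses in time $2^{o(z)}$ [15]. We use two known hardness results.

**Fact A** ([10, 20]; see [17, Theorem 4]). *There are constants $\Delta\ge2$ and $\beta>0$ with the following property. Consider graphs $\Gamma=(V,E)$ of maximum degree at most $\Delta$ without isolated vertices, and put $N=\max\{|V|,|E|\}$. Given $\Gamma$ and $k_0$, it is NP-hard to distinguish vertex cover number at most $k_0$ from at least $k_0+\beta N$. Under ETH, this cannot be done in time $2^{O(N^{1-\sigma})}$ for any $\sigma>0$.*

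**Fact B** ([12, proof of Theorem 5.3]). *For every $\gamma>0$ there is $\Delta$ with the following property. Consider set systems with all set sizes and element frequencies at most $\Delta$. It is NP-hard to distinguish whether some $k$ sets cover all elements, or any $k$ sets cover at most a $1-1/e+\gamma$ fraction.*

**From Set Systems to Surfaces** Consider a set system with elements $P\ne\varnothing$ and sets $A$. For $S\subseteq A$, let $\operatorname{cov}(S)$ be the number of elements covered.

**Definition 1** (*Realization*). *A realization of size $W\ge1$ in $\mathbb R^d$ gives each $u\in P\cup A$ a rational position, also written $u$, and a rational weight $b(u)$, with $\|u\|^2,|b(u)|\le W$. For $p\in P$ and $s\in A$, the slack $\|p-s\|^2-b(p)-b(s)$ must be $0$ if $s$ covers $p$, and at least $1$ otherwise.*

**Lemma 1.** *Fix $0<\gamma<1$. Given a realization of size $W$ and $k\le|A|$, one can construct a Gaussian $k$-DHR instance in $\mathbb R^d$, in time polynomial in the input length and $e^W$, with the following property. If some $k$ sets cover $P$, then every $\alpha$-approximate solution $S$ has $\operatorname{cov}(S\cap A)\ge(\alpha-2\gamma)|P|$.*

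*Proof.* Put $L=\lceil\ln(4/\gamma)\rceil$, $\theta=e^{-L(2W+1)}$, and $Z=\lceil|A|e^{L(4W+2)}\rceil$. Use the kernel $e^{-L\|p-s\|^2}$. Give $s\in A$ the value $e^{Lb(s)}$. Replace $p\in P$ by $Z$ copies of value $\theta e^{Lb(p)}$.

When represented by $s\in A$, a copy of $p$ contributes $\theta$ if $s$ covers $p$, and at most $\theta e^{-L}$ otherwise. When represented by a copy of any element, it contributes at most $\theta^2e^{2LW}=\theta e^{-L}$. The points of $A$ contribute at most $|A|e^{2LW}\le Z\theta e^{-L}$ in total. Hence, for every $S$,
$$0\le\frac{\mathcal G(S)}{Z\theta}-\operatorname{cov}(S\cap A)\le e^{-L}(|P|+1)\le\frac\gamma2|P|.$$
Now perturb the points to make them distinct, and round the values to rationals, changing each term by a factor in $1\pm\gamma/4$. This needs $O(W+\log(Z|P|+|A|))$ bits of precision. Afterwards $\mathcal G(S)/(Z\theta)$ is within $\gamma|P|$ of $\operatorname{cov}(S\cap A)$ for every $S$, and the claim follows. □

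**Routing** We will realize a subdivision of a given graph by stacking $(d-1)$-dimensional layers. Put $d'=d-1\ge2$.

**Definition 2** (*Step*). *Let $U\subset\mathbb Z^{d'}$ be finite. A map $T:U\to\mathbb Z^{d'}$ is a step if there are functions $\varphi$ on $U$ and $\psi$ on $T(U)$ such that $\varphi(u)+\psi(v)-\langle u,v\rangle$ is $0$ when $v=T(u)$, and at least $1/2$ otherwise.*

A restriction of a step is a step. Suppose all points of $U\cup T(U)$ have norm at most $\rho$. Since $\varphi(u')-\varphi(u)\ge\langle u'-u,T(u)\rangle\ge-2\rho^2$, shifting $\varphi$ and $\psi$ by opposite constants gives $|\varphi|,|\psi|\le3\rho^2$. The *potentials* $a(u)=\|u\|^2-2\varphi(u)$ and $a'(v)=\|v\|^2-2\psi(v)$ are then $O(\rho^2)$, and
$$\|u-v\|^2-a(u)-a'(v)\quad\text{is $0$ if $v=T(u)$, and at least $1$ otherwise.}\tag{1}$$

**Lemma 2.** *Let $m\ge2$ and $M\ge1$ be integers.*

*(a) A map that applies a nondecreasing integer-valued function to each coordinate is a step.*

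*(b) Write $u=(x,y)$, where $y$ is any one coordinate, and let $\delta:U\to\mathbb Z$. The shear $(x,y)\mapsto(x,y+\delta(u))$ is a composition of two injective steps, with intermediate points $(17m^2x,\,y+\delta(u))$, in either of these cases:*

- *(i) $|\delta|<m$, and distinct points with the same $x$ have $|y-y'|\ge2m$;*
- *(ii) $|\delta|,|y|\le2mM$, and $\delta(u)\ne\delta(u')$ implies $\|x-x'\|\ge M$.*

*Proof.* (a) Consider one coordinate, with function $f$. Let $\varphi$ be a convex piecewise linear function on $\mathbb R$ whose slope at each point is $f$ of the nearest occurring coordinate value. For $v$ in the range of $f$, let $\psi(v)=\max_z(zv-\varphi(z))$. At an occurring value $z$, the quantity $\varphi(z)+\psi(v)-zv$ vanishes for $v=f(z)$. Testing $z\pm\frac12$ in the maximum shows that it is always at least $|v-f(z)|/2$. Sum over the coordinates.

(b) Put $K=17m^2$ and $T(u)=(Kx,y+\delta(u))$. Dividing by $K$ afterwards is a step by (a). It suffices to find $\varphi$ with
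$$\operatorname{gap}:=\varphi(u')-\varphi(u)-\langle T(u),u'-u\rangle\ge\tfrac12\qquad\text{for all }u\ne u'.$$
Indeed, adding the inequalities for $(u,u')$ and $(u',u)$ shows that $T$ is injective, and we can take $\psi(T(u))=\langle u,T(u)\rangle-\varphi(u)$.

In case (i), take $\varphi=(K\|x\|^2+y^2)/2$. Then
$$\operatorname{gap}=\tfrac K2\|x'-x\|^2+\tfrac12(y'-y)^2-\delta(u)(y'-y).$$
If $x\ne x'$, this is at least $(K-m^2)/2$. If $x=x'$, it is at least $|y'-y|\,(|y'-y|-2|\delta(u)|)/2\ge1/2$.

In case (ii), take $\varphi=(K\|x\|^2+y^2)/2+\delta(u)y$. Then
$$\operatorname{gap}=\tfrac K2\|x'-x\|^2+\tfrac12(y'-y)^2+(\delta(u')-\delta(u))y'.$$
This is at least $1/2$ if the two shifts agree, and at least $(17/2-8)m^2M^2$ otherwise. □

**Lemma 3.** *Let $M=m^r$. Every permutation of $\{0,\dots,M-1\}^{d'}$ is a composition of $q=22r(2rd'-1)+1$ injective steps, in which all coordinates are $O(m^3M)$.*

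*Proof.* View a point as a word of $rd'$ digits in base $m$. A permutation of the words of length $j$ is a composition of $2j-1$ permutations that each change one digit position, in a fixed order of positions. This is the Beneš decomposition [4], whose proof we recall. Join the last $j-1$ digits of each word to those of its image. The resulting bipartite multigraph is $m$-regular, so it has a proper $m$-edge-coloring. Set the first digit of each word to its color. Permute the suffixes inductively, for all colors simultaneously. Finally, set the first digit to its target.

To change one digit position, we use *rounds* on two coordinates $x,y$, one of which contains that position. Write
$$x=\alpha M/m+\bar x,\qquad y=m\bar y+c,$$
where $\alpha$ is the top digit of $x$ and $c$ is the bottom digit of $y$. Let $c'$ be a new digit that depends on the point, and is a bijective function of $c$ when all other digits are fixed. Put $x^*=m\bar x+c'$. A round is the following sequence, in which the other coordinates stay fixed and each arrow names the part of Lemma 2 that it uses:
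$$\begin{aligned}(x,y)&\xrightarrow{(a)}(3mx,\ 3m\bar y+c)\xrightarrow{(i)}(3mx+c',\ 3m\bar y+c)\xrightarrow{(i)}(3mx+c',\ 3m\bar y)\\&\xrightarrow{(a)}(2M\alpha+x^*,\ \bar y)\xrightarrow{(ii)}(2M\alpha+x^*,\ 2M\alpha+\bar y)\\&\xrightarrow{(ii)}(x^*,\ 2M\alpha+\bar y)\xrightarrow{(a)}(x^*,\ \alpha M/m+\bar y).\end{aligned}$$

We check the hypotheses. The maps marked (a) are strictly increasing on the occurring values of each coordinate. In the first shear, the coordinates being moved are multiples of $3m$. In the second shear, two distinct points that agree in all other coordinates have different $\bar y$, by the bijectivity of $c\mapsto c'$. Their second coordinates therefore differ by at least $2m$. In the last two shears, points with different $\alpha$ differ by at least $M$ in the coordinate that is not moved.

A round consists of $11$ steps. It rotates the $2r$ digits of $x$ and $y$ by one place, and may rewrite the digit passing from $y$ to $x$. In $2r$ rounds, every digit passes there once and returns to its place. Thus each single-digit permutation takes $22r$ steps. Append one identity step to reach the odd total $q$. □

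For a graph $\Gamma$, let $\Gamma_h$ be obtained by inserting $2h$ vertices into every edge. We regard $\Gamma_h$ as a set system whose elements are its edges and whose sets are its vertices.

**Lemma 4.** *Fix $d\ge3$, $\Delta\ge2$, and $\xi>0$. There is a constant $h$ such that, for every graph $\Gamma$ as in Fact A, a realization of $\Gamma_h$ in $\mathbb R^d$ of size $O(N^{2(1+\xi)/(d-1)})$ can be computed in polynomial time.*

*Proof.* Fix $r\ge3/\xi$. Let $m$ be the least multiple of $\Delta$ for which $M=m^r$ satisfies $M^{d'}\ge\Delta N$. On $\{0,\dots,M-1\}^{d'}$, the map $T_0$ that replaces $u_1$ by $\lfloor u_1/\Delta\rfloor$ is a step, and its fibers have size $\Delta$.

Place the vertices of $\Gamma$ at distinct points of the image of $T_0$, and do the same separately for the edges. Give each vertex-edge incidence its own start point in the fiber of its vertex, and its own end point in the fiber of its edge. Extend the map from starts to ends to a permutation, and apply Lemma 3. Restricting to the incidences gives bijective steps $U_0\to U_1\to\dots\to U_q$.

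Form layers numbered $0,\dots,3q+2$, holding copies of
$$V;\quad U_0;\quad U_1,U_0,U_1;\quad U_2,U_1,U_2;\quad\dots;\quad U_q,U_{q-1},U_q;\quad E.$$
Link consecutive layers by the corresponding step, using $T_0$ at both ends. Declare the nodes of even layers to be sets and those of odd layers to be elements. Since $q$ is odd, the resulting system is $\Gamma_h$ with $h=(3q+1)/2$.

By (1), each node $u$ has a potential $a^+(u)$ toward the next layer and a potential $a^-(u)$ toward the previous one. In the two end layers, set the missing potential equal to the other. The same step is used three times in succession, so $a^+=a^-$ except in layers $1,4,\dots,3q+1$.

Choose an integer $H=O(m^3M)$ with $H\ge1$ such that $H^2/4$ bounds all potentials in absolute value and all squared norms. Place a node $u$ of layer $j$ at $(u,\,jH+\tau(u))$ with weight $b(u)$, where
$$\tau(u)=\frac{a^+(u)-a^-(u)}{4H},\qquad b(u)=\frac{H^2}2+\tau(u)^2+\frac{a^+(u)+a^-(u)}2.$$
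If $u$ is in layer $j$ and $v$ is in layer $j+1$, then $\tau(u)\tau(v)=0$. Their slack is therefore
$$\|u-v\|^2+(H+\tau(v)-\tau(u))^2-b(u)-b(v)=\|u-v\|^2-a^+(u)-a^-(v),$$
which is as required by (1). Any other set-element pair is at least three layers apart. Since $|\tau|\le H/8$ and $|b|\le H^2$, its slack is at least $(2H)^2-2H^2\ge1$.

The size is $O(H^2)=O(m^{2r+6})=O(N^{(2+6/r)/d'})$. □

**Theorem 1.** *Assume ETH. For every $d\ge4$ and $\eta>0$ there is $\varepsilon>0$ such that no deterministic algorithm $(1-\varepsilon)$-approximates Gaussian $k$-DHR in $\mathbb R^d$ in time*
$$\operatorname{poly}(\text{input length})\cdot\exp\!\big(O((\log n)^{(d-1)/2-\eta})\big).$$
*In particular, there is no polynomial-time approximation scheme.*

*Proof.* Since $d\ge4$, we can choose $\xi>0$ with
$$\frac{2(1+\xi)}{d-1}\cdot\max\Big\{1,\ \frac{d-1}2-\eta\Big\}<1.\tag{2}$$
Take an instance $(\Gamma,k_0)$ of Fact A and apply Lemma 4. Inserting two vertices into an edge raises the vertex cover number by exactly one. Put $k=k_0+h|E|$. In the first case of Fact A, some $k$ vertices cover all edges of $\Gamma_h$. In the second, any $k$ vertices miss at least $\beta N$ edges, since adding one endpoint per missed edge gives a cover.

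The graph $\Gamma_h$ has at most $(2h+1)N$ edges. Apply Lemma 1 with $\gamma=\varepsilon=\beta/(4(2h+1))$. In the first case, a $(1-\varepsilon)$-approximate solution misses at most $3\beta N/4$ edges, so it distinguishes the two cases. The constructed instance has length $\exp(O(N^{2(1+\xi)/(d-1)}))$. By (2), the total time would be $2^{O(N^{1-\sigma})}$ for some $\sigma>0$, contradicting Fact A. □

**Theorem 2.** *Assume ETH. For every $\gamma>0$ there is a fixed $d$ such that Gaussian $k$-DHR in $\mathbb R^d$ has no deterministic polynomial-time $(1-1/e+\gamma)$-approximation.*

*Proof.* We may assume $\gamma<1/e$. Fact B, with $\gamma/4$, reduces a formula of size $z$ to a set system with $|P|+|A|\le z^c$, for a constant integer $c$. Greedily color each side of its incidence graph with $\Delta^2$ colors so that nodes with a common neighbor get different colors. The incidences between color classes $P_i$ and $A_j$ then form a matching. Label $P_i\cup A_j$ by vectors $v_{ij}(\cdot)\in\{1,\dots,\lceil z^{1/5}\rceil\}^{5c}$ so that two labels agree exactly for matched pairs.

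Use one block of $5c+2$ coordinates for each pair $(i,j)$. In this block, a node with label $v$ has coordinates $(2v,-\|v\|^2,-1)$ if it is in $P_i$, and $(v,1,\|v\|^2)$ if it is in $A_j$. All other nodes have zeros there. Put $b(u)=\|u\|^2$. The slack of $p\in P_i$ and $s\in A_j$ is
$$-2\langle p,s\rangle=2\|v_{ij}(p)-v_{ij}(s)\|^2.$$
This is a realization of size $O(z^{4/5})$ in dimension $\Delta^4(5c+2)$. By Lemma 1, with $\gamma/4$, the supposed algorithm would decide the formula in time $2^{O(z^{4/5})}$. □

### 3.2 From $k$-DHR to Local Problems

We turn to the algorithm. Use the coordinates in which $\mathcal K_s(p)=e^{-\|p-s\|^2/2}$, and let $0<\varepsilon\le1/2$. Discard points of value zero. Put
$$R=2\sqrt{\ln(7^d\nu/\varepsilon)},\qquad J=\lceil d/\varepsilon\rceil,\qquad B=JR.$$
A pair of points is *far* if their distance exceeds $R$.

**Lemma 5.** *If $|S|\le k$, then the sum of $g(p)g(s)\mathcal K_s(p)$ over all far pairs $(p,s)\in\mathcal D\times S$ is at most $\varepsilon\,\mathrm{OPT}$.*

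*Proof.* Summing over unit cells, for every $x$,
$$\sum_{p\in\mathcal D}e^{-\|p-x\|^2/4}\le\nu\Big(1+2\sum_{j\ge0}e^{-j^2/4}\Big)^d\le7^d\nu.$$
So the kernel values between $x$ and the points far from it sum to at most $e^{-R^2/4}7^d\nu=\varepsilon$.

Let $\Xi$ be the sum of the $k$ largest numbers $g(p)^2$. Choosing those points shows that $\Xi\le\mathrm{OPT}$. Let $c_p$ be the sum of $\mathcal K_s(p)$ over the $s\in S$ far from $p$. Then $0\le c_p\le\varepsilon$ and $\sum_pc_p\le k\varepsilon$, so $\sum_pc_pg(p)^2\le\varepsilon\Xi$. By $g(p)g(s)\le(g(p)^2+g(s)^2)/2$, the sum in the lemma is at most
$$\tfrac12\sum_pc_pg(p)^2+\tfrac\varepsilon2\sum_{s\in S}g(s)^2\le\varepsilon\Xi.\qquad\square$$

Following Hochbaum and Maass [14], consider $J$ grids of half-open cubes of side $B$, shifted by $jR(1,\dots,1)$ for $0\le j<J$.

Translate each nonempty cube $Q$ to $[0,B)^d$, and round its points down to the grid of mesh $\varepsilon/(dB)$. Let $P$ be the set of occupied grid points, so $|P|\le n_0:=\lceil dB^2/\varepsilon+1\rceil^d$. For $p\in P$, let $w(p)$ be the sum and $\hat g(p)$ the maximum of the values rounded to $p$. The *local objective* for $S\subseteq P$ is
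$$\mathcal H_Q(S)=\sum_{p\in P}w(p)\max_{s\in S}\hat g(s)e^{-\|p-s\|^2/2}.$$
Let $\mathrm{OPT}_Q(i)$ be its maximum over sets of size at most $i$. We *lift* a set $S\subseteq P$ by replacing each $s$ with an original point of value $\hat g(s)$ that was rounded to $s$.

**Lemma 6.** *For some grid there are budgets $k_Q\le n_0$ with $\sum_Qk_Q\le k$ and*
$$\sum_Q\mathrm{OPT}_Q(k_Q)\ge e^{-\varepsilon}(1-2\varepsilon)\,\mathrm{OPT}.$$
*For every grid and all local sets $S_Q$, the union $S$ of their lifts has $\mathcal G(S)\ge e^{-\varepsilon}\sum_Q\mathcal H_Q(S_Q)$.*

*Proof.* Assign each point to its best representative in an optimal solution. By Lemma 5, far pairs account for at most $\varepsilon\,\mathrm{OPT}$. Any other pair is separated by at most $d$ of the $J$ grids. For some grid, the pairs lying in a common cube therefore account for at least $(1-2\varepsilon)\mathrm{OPT}$.

Within a cube, rounding changes $\|p-s\|^2/2$ by at most $d\cdot B\cdot\varepsilon/(dB)=\varepsilon$. Rounding the optimal representatives proves the first claim. The same estimate, applied to the lifts, proves the second. □

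### 3.3 The Prune Algorithm

Fix a cube and drop the subscript $Q$. Expanding the squared distance gives
$$\mathcal H(S)=\sum_{p\in P}\omega(p)\max_{s\in S}e^{\ell_s(p)},$$
where
$$\omega(p)=w(p)e^{-\|p\|^2/2},\qquad\ell_s(x)=\langle s,x\rangle+\ln\hat g(s)-\|s\|^2/2.$$
Each $\ell_s$ is affine, with gradient $s\in[0,B]^d$. For $\tau>0$, define the polytope
$$V_s(\tau)=\{x\in[0,B]^d:\ \ell_{s'}(x)\le\ell_s(x)+\tau\text{ for all }s'\in P\}.$$
This is where $s$ is competitive with *all* candidates, so it does not depend on a solution. The next lemma shows that it nevertheless controls where an optimal representative earns its contribution.

**Lemma 7.** *Let $S$ maximize $\mathcal H$ among sets of size at most $i$. Assign each point to a best representative in $S$, and suppose the set $P_s$ assigned to $s\in S$ is nonempty. Let $\mu_s$ be the probability measure on $P_s$ proportional to $\omega(p)e^{\ell_s(p)}$. Then $V_s(\tau)\ne\varnothing$, and every closed halfspace containing $V_s(\tau)$ has $\mu_s$-measure at least $1-de^{-\tau}$.*

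*Proof.* Replacing $s$ by any $s'\in P$, and assigning $P_s$ to $s'$, cannot improve the objective. Therefore
$$\mathbb E_{\mu_s}\big[e^{\ell_{s'}-\ell_s}\big]\le1.$$
By Jensen's inequality, $\ell_{s'}\le\ell_s$ at the mean of $\mu_s$. This holds for every $s'$, so the mean lies in $V_s(\tau)$.

By Markov's inequality, each constraint $\ell_{s'}\le\ell_s+\tau$ fails with probability at most $e^{-\tau}$. The constraints of the cube never fail. A linear inequality valid on a nonempty polytope in $\mathbb R^d$ is implied by at most $d$ of its defining constraints, as a basic optimal solution of the dual linear program shows. A union bound finishes the proof. □

Put $t=1+\ln(3d^2/\varepsilon)$ and $U_s=V_s(t)$. Call $s$ and $s'$ *twins* if $|\ell_s-\ell_{s'}|\le\varepsilon$ throughout $U_s\cup U_{s'}$. Prune works as follows:

- Discard every candidate $s$ with $U_s=\varnothing$.
- From the rest, greedily choose a maximal set $\mathcal C$ in which no two distinct members are twins.
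- For $s\in\mathcal C$, compute the axis-parallel bounding box $\mathrm{Box}_s$ of $U_s$.

This takes $\operatorname{poly}(n_0)$ time by linear programming. For $S\subseteq\mathcal C$, define the *restricted objective*
$$\mathcal H'(S)=\sum_{p\in P}\omega(p)\max\{e^{\ell_s(p)}:s\in S,\ p\in\mathrm{Box}_s\}\le\mathcal H(S).$$
Let $f_Q(i)$ be its maximum over sets of size at most $i$.

**Lemma 8.** *For every $i$, $f_Q(i)\ge e^{-\varepsilon}(1-\varepsilon)\,\mathrm{OPT}_Q(i)$.*

*Proof.* Take $S$ as in Lemma 7. Each $s\in S$ with $P_s\ne\varnothing$ has $U_s\neq\varnothing$, so it has a twin $s'\in\mathcal C$, possibly itself. On $V_s(t-1)$ we have $\ell_{s'}\ge\ell_s-\varepsilon$, and hence $V_s(t-1)\subseteq U_{s'}$.

Thus $V_s(t-1)$ satisfies $2d+1$ linear inequalities: the $2d$ that define $\mathrm{Box}_{s'}$, and $\ell_{s'}\ge\ell_s-\varepsilon$. By Lemma 7, the $\mu_s$-probability that one of them fails is at most $(2d+1)de^{-(t-1)}\le\varepsilon$. So $s'$ earns, under $\mathcal H'$, at least an $e^{-\varepsilon}(1-\varepsilon)$ fraction of what $s$ earned on $P_s$. Make these replacements for all $s$. □

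The next lemma is the source of the separators. It bounds the *total diameter* of the surviving regions, although these regions may overlap heavily. Put $\kappa=(1+24(d+1)t/\varepsilon)^{d+1}$.

**Lemma 9.** *Let $X\subseteq[0,B]^d$ be an axis-parallel box with longest side $\rho>0$, and let $\lambda=\sqrt{B/\rho}$. Then*
$$\sum_{s\in\mathcal C:\ U_s\subseteq X}\big(1+\lambda\operatorname{diam}U_s\big)=O\big(\kappa(1+B\rho)^{d/2}\big).$$

*Proof.* By John's theorem [16], applied in the affine hull of $U_s$, there are a point $x_s$ and a possibly degenerate ellipsoid $E_s$ centered at the origin with
$$x_s+E_s\subseteq U_s\subseteq x_s+dE_s.$$
Let $\mathbb B$ be the unit ball. We shift a scaled core of $U_s$ by the gradient of $\ell_s$, and thicken it:
$$Y_s=s/\lambda+\lambda(x_s+E_s/2)+\mathbb B.$$
All the $Y_s$ under consideration lie in one cube of side $B/\lambda+\lambda\rho+2=2\sqrt{B\rho}+2$. Each contains the unit neighborhood of a segment of length at least $\lambda\operatorname{diam}(U_s)/(2d)$, so its volume is $\Omega(1+\lambda\operatorname{diam}U_s)$. It remains to show that no point lies in more than $\kappa$ of these bodies.

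Suppose $Y_s\cap Y_{s'}\ne\varnothing$. Then there are $x\in x_s+E_s/2$, $x'\in x_{s'}+E_{s'}/2$, and $\|v\|\le2$ with
$$\lambda(x-x')=v-u,\qquad\text{where }u=(s-s')/\lambda.$$
The affine function $D=\ell_s-\ell_{s'}$ satisfies
$$D(x)-D(x')=\langle s-s',x-x'\rangle=\langle u,v-u\rangle\le\|v\|^2/4\le1.$$
We have $D\le t$ on $U_{s'}$ and $D\ge-t$ on $U_s$. So the affine function $F=D+t$ is nonnegative on $U_s$, and $F(x)\le2t+1\le3t$.

Nonnegativity on $x_s+E_s$ gives $|F(x_s+y)-F(x_s)|\le F(x_s)$ for $y\in E_s$. It follows that $F(x_s)\le2F(x)\le6t$, and that $F\le(d+1)F(x_s)\le6(d+1)t$ on $U_s$. Exchanging the roles of $s$ and $s'$ as well, we obtain
$$|\ell_s-\ell_{s'}|\le6(d+1)t\quad\text{on }U_s\cup U_{s'}.\tag{3}$$

Now let $I\subseteq\mathcal C$ index bodies with a common point, and fix $s_0\in I$. For $s,s'\in I$, compare both $\ell_s$ and $\ell_{s_0}$ with $\ell_{s'}$ using (3). This gives $|\ell_s-\ell_{s_0}|\le12(d+1)t$ on $U_{s'}$.

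The affine functions restricted to $\bigcup_{s'\in I}U_{s'}$, with the supremum norm, form a normed space of dimension at most $d+1$. In it, the functions $\ell_s$ for $s\in I$ lie in a ball of radius $12(d+1)t$. They are more than $\varepsilon$ apart, since no two are twins. Comparing volumes gives $|I|\le\kappa$. □

### 3.4 The Split Algorithm

Split maximizes $\mathcal H'$ exactly. It builds a binary tree in which each node has a closed box $X$, points $P_X$, and candidates $\mathcal C_X$ with $\mathrm{Box}_s\subseteq X$. The root has $[0,B]^d$, $P$, and $\mathcal C$. Let $\rho$ be the longest side of $X$.

- If $\rho\le1/B$, the node is a leaf.
- Otherwise, cut $X$ by a hyperplane perpendicular to a longest side, within the middle third of that side. Choose the cut that meets the fewest boxes $\mathrm{Box}_s$ with $s\in\mathcal C_X$. The candidates whose boxes it meets form the *separator* of $X$.
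- Pass every other candidate to the child containing its box. Pass each point of $P_X$ to a child containing it, with points on the cut going left.

A call $\mathrm{Solve}(X,Z)$ receives a set $Z$ of representatives already chosen at the ancestors of $X$. For each $i\le n_0$, it returns a set $S\subseteq\mathcal C_X$ with $|S|\le i$ that maximizes the contribution of $P_X$ to $\mathcal H'(Z\cup S)$.

At a leaf, it tries all subsets of $\mathcal C_X$. At an internal node, it tries each subset $Z'$ of the separator and calls both children with $Z\cup Z'$. It then tries all divisions of the remaining budget $i-|Z'|$ between the two returned tables.

**Lemma 10.** *Split computes $f_Q(0),\dots,f_Q(n_0)$, with sets attaining them, in time $2^{O(\kappa B^{d-1})}\operatorname{poly}(n_0)$.*

*Proof.* The box of a candidate passed to one child lies strictly on that side of the cut. It contains no point passed to the other child. Once $Z'$ is fixed, the two subproblems are therefore independent, and correctness follows by induction.

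By Lemma 9, a leaf has $O(\kappa)$ candidates. At an internal node, a uniformly random cut in the middle third meets $\mathrm{Box}_s$ with probability at most $3\operatorname{diam}(U_s)/\rho$. Since $B\rho>1$ and $\rho\lambda=\sqrt{B\rho}$, Lemma 9 bounds the size of the separator by
$$\frac3{\rho\lambda}\cdot O\big(\kappa(B\rho)^{d/2}\big)=O\big(\kappa(B\rho)^{(d-1)/2}\big).$$
Within any $d$ consecutive levels, the longest side shrinks to at most $2/3$ of its length. The tree thus has depth $O(\log B)$ and $B^{O(1)}$ nodes. As $d\ge2$, the separator sizes along any root-to-leaf path are bounded by a geometric series with sum $O(\kappa B^{d-1})$.

Each node is called once for each combination of subsets of its ancestors' separators. It enumerates the subsets of its own separator or leaf set, doing $\operatorname{poly}(n_0)$ work for each. The time bound follows. □

### 3.5 From Split to Split$^+$

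Split$^+$ runs Prune and Split on every nonempty cube of each of the $J$ grids. For each grid, it must then choose budgets with $\sum_Qk_Q\le k$ so as to maximize $\sum_Qf_Q(k_Q)$.

**Lemma 11.** *This maximum can be approximated within a factor $1-\varepsilon$ in time $n\log n\cdot\operatorname{poly}(n_0/\varepsilon)$.*

*Proof.* If $k\le n_0/\varepsilon$, dynamic programming over the cubes solves the problem exactly in $O(nkn_0)$ time.

Otherwise, replace each nondecreasing table $f_Q$ by its upper concave envelope on $[0,n_0]$. Let $\Psi(z)$ be the optimum for these envelopes with fractional budgets totaling at most $z$. The function $\Psi$ is concave, has $\Psi(0)=0$, and is obtained by taking the segments of the envelopes in order of decreasing slope.

Take the longest prefix of whole segments whose total horizontal length $k'$ is at most $k$. It ends at a vertex of every envelope, so it gives integral budgets with $\sum_Qf_Q(k_Q)=\Psi(k')$. If it contains all segments, it is optimal. If not, then $k'>k-n_0\ge(1-\varepsilon)k$, and concavity gives $\Psi(k')\ge(1-\varepsilon)\Psi(k)$. □

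Split$^+$ keeps the grid with the largest computed sum and returns the union of its lifted sets.

**Theorem 3.** *Fix $d\ge2$. Given a $k$-DHR instance in $\mathbb R^d$ with the Gaussian-Mahalanobis kernel and density $\nu$, and given $0<\varepsilon\le1/2$, one can deterministically find $k$ representatives $S$ with*
$$\mathcal G(S)\ge(1-\varepsilon)\,\mathrm{OPT}$$
*in time*
$$n\log n\cdot\exp\!\big(O(\varepsilon^{-2d-1}(\log2\nu)^{(d-1)/2})\big).$$

*Proof.* By Lemmas 6, 8, and 11, the ratio of Split$^+$ is at least
$$e^{-3\varepsilon}(1-2\varepsilon)(1-\varepsilon)^2\ge1-7\varepsilon.$$
Run it with $\varepsilon/7$ in place of $\varepsilon$.

Computing $\nu$, grouping the points into cubes, and rounding them take $O(n\log n)$ time per grid by sorting. Each grid has at most $n$ nonempty cubes. Moreover,
$$B=O\big(\varepsilon^{-1}\sqrt{\log(2/\varepsilon)\log2\nu}\big),\qquad\kappa=O\big((\varepsilon^{-1}\log(2/\varepsilon))^{d+1}\big).$$
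Hence $\kappa B^{d-1}=O(\varepsilon^{-2d-1}(\log2\nu)^{(d-1)/2})$. The factors $J$ and $\operatorname{poly}(n_0/\varepsilon)$ are absorbed by the exponential, so Lemmas 10 and 11 give the stated time. □

Substituting $\nu\le n$ gives the first three rows of the table in Section 1, and $\nu=O(1)$ gives the last. With Theorem 1, this yields the threshold.

**Corollary 1.** *Gaussian $k$-DHR has a deterministic polynomial-time approximation scheme for $d\le3$. Under ETH, it has none for any fixed $d\ge4$.*

### 3.6 Discussion

**Domains with a Non-Representing Subspace** Wu et al. also allow categorical attributes, with zero impact between different categories. Theorem 3 extends to this case, with $d$ counting only the numerical attributes and $\nu$ measured within categories. Lemma 5 still holds, and we form the cubes separately for each category.

**Why the Shared Values Matter** In $k$-DHR, one function $g$ weights both the represented points and the representatives. Lemma 5 depends on this, and the dependence is unavoidable. Consider the variant with separate sets of points and candidates, each with its own weights. In Lemma 4 with $d=3$, give each $p\in P$ weight $e^{Lb(p)}$ and each $s\in A$ value $e^{Lb(s)}$, and use the kernel $e^{-L\|p-s\|^2}$. After rounding, these numbers have polynomially many bits. Each element contributes about $1$ if covered and at most about $e^{-L}$ otherwise. For a large constant $L$, Fact A shows that this variant has no polynomial-time approximation scheme in $\mathbb R^3$ unless P = NP.

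**Limitations** The dependence on $\varepsilon$ is steep, and we make no claim of practical speed over Greedy. The results do not cover the reciprocal kernel or the geodesic distance of [22]. For inputs of unrestricted density with $d\ge4$, our improvement over $1-1/e$ takes quasi-polynomial time.

## 4 Related Work

**Submodular and distance-decay objectives** The guarantee of [22] is an application of [19]. He, Cheng, and Dong [13] recently studied facility location with distance decay. Their general guarantees for the discrete problem are $1-1/e$ and its refinement by curvature.

**Geometric maximum coverage** Badanidiyuru, Kleinberg, and Lee [3] give a scheme exponential in $k$ for bounded VC dimension. Chaplick et al. [6] give a local-search scheme when exchange graphs have small separators, as for disks in the plane. Their method is a natural route to a planar scheme for $k$-DHR too, so our contribution in the plane is mainly the running time. Bhore, Chan, and Manurangsi [5] beat $1-1/e$ by a small constant for linear 2-shallow cell complexity, and give an efficient scheme for the volume of a union of fat objects. They also prove an analogue of Theorem 2 for boxes. These results concern $0/1$ coverage or volume, and do not treat Gaussian impacts with values.

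**Clustering** Local search gives approximation schemes for $k$-means and $k$-median in every fixed dimension [8]. Those objectives attach no values to centers. Theorem 1 shows that, under ETH, Gaussian $k$-DHR behaves differently from dimension four on.

**Sources of the techniques** The shifted grids are from [14]. Adding a gradient to a position, as in Lemma 9, is Minty's parametrization of monotone maps [18] and is akin to Dudley's approximation of convex bodies [11]. Packing shrunken cores follows the theory of cap coverings and Macbeath regions [2], and related convex approximations are used for weighted nearest neighbors [1]. Lemma 3 combines the Beneš decomposition [4] with the digit rotation of the perfect shuffle [21]. Wiring subdivided graphs through a cube is a known way to prove geometric lower bounds [7, 9]. What we add is the localization and total-diameter bounds of Lemmas 7 and 9, and a wiring with a constant number of subdivisions per edge that weighted squared distances can realize.

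## 5 Conclusion

For the Gaussian-Mahalanobis kernel in fixed dimension, the $1-1/e$ guarantee for $k$-DHR can be raised to $1-\varepsilon$. For fixed $\varepsilon$, this takes polynomial time up to dimension three, and $O(n\log n)$ time on domains of bounded density. From dimension four on, it takes quasi-polynomial time with an exponent that is optimal under ETH. Two questions remain. Is there a scheme in $\mathbb R^3$ running in time $f(\varepsilon)n^{O(1)}$? What is the best polynomial-time ratio in each fixed dimension $d\ge4$?
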